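# The Exact Yield of Sampling from Pooled Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independent draws from a pooled density $\pi\propto\Phi(p_1,\dots,p_J)$ can be produced from $n$ draws of each unknown density $p_j$, with vanishing total variation error for the whole output. Products of experts, subposterior fusion, tempering and guidance are special cases. For $s$-Hölder densities in dimension $d$ and every logarithmic pool $\pi\propto\prod_jp_j^{\alpha_j}$, we determine the optimal ratio of output size to $n$, including the constant. For $s>d/2$ it is $1/\|\sum_j\alpha_j^2\pi/p_j\|_\infty$. For $d/4<s\le d/2$ it is $1/\max_j\|\alpha_j\pi/p_j\|_\infty$ if the weights are positive with sum at most one, and zero otherwise. For $s\le d/4$ it is zero for every nontrivial pool. Our samplers and lower bounds extend to general smooth rules $\Phi$, and the lower bounds hold on arbitrarily small neighborhoods.

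## 1 Introduction

Suppose that we hold samples from several distributions and need a sample from a combination of them. A mixture is easy, since we can select among the points we have. A product, a power or a ratio is harder, because the selection probabilities now depend on unknown densities. How large a sample can then be produced?

The question arises throughout machine learning. A product of experts multiplies densities [8], tempering raises one to a power, and guidance is motivated by the target $p_1^{1+w}p_2^{-w}$ [9]. For implicit generative models these operations must be carried out from samples alone [20]. In parallel Bayesian inference the posterior is a product of subposteriors, and Wang and Dunson call the combination of their draws the main open question of that approach [22].

Existing guarantees for sample-only fusion of continuous densities cover $o(n)$ outputs. In this paper we determine when a linear number is possible and find the best constant, which we call the *yield*.

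We construct two samplers. The first applies when $s>d/2$ and attains the limit set by Fisher information. The second applies when $s>d/4$ and the tangent planes of $\Phi$ are mixtures. It keeps a subset of the input points and adds synthetic ones.

We also prove matching lower bounds. For $s\le d/2$, Fisher information no longer determines the yield. For example, $n$ draws from a nearly uniform $p$ are worth about $4n$ draws from $\pi\propto\sqrt p$ when $s>d/2$. They are worth about $2n$ when $d/4<s\le d/2$, and $o(n)$ when $s\le d/4$.

Section 2 reviews earlier work. Sections 3 and 4 give the samplers and the theorems, Section 5 outlines the arguments, and Section 6 lists open questions. Complete proofs are in the appendices.

### 1.1 Preliminaries

Densities live on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. A **pooling rule** is a known $C^\infty$ function $\Phi:\mathbb T\times O\to(0,\infty)$, with $O\subset(0,\infty)^J$ open. For $p=(p_1,\dots,p_J)$ we write $\Phi(p)$ for the function $x\mapsto\Phi(x,p(x))$ and set
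$$Z_p=\int\Phi(p),\qquad \pi_p=\Phi(p)/Z_p .$$
Derivatives of $\Phi$ refer to its second argument $v$. Let $\Phi_j=\partial\Phi/\partial v_j$ for $j\ge1$, and let $\Phi_0=\Phi-\sum_{j\ge1}v_j\Phi_j$. These are the slopes and the intercept of the tangent plane. With the convention $v_0=1$,
$$\sum_{j=0}^Jv_j\Phi_j=\Phi,\qquad\sum_{j=0}^Jv_j\nabla\Phi_j=0.\tag{1}$$

A **sampler** is a randomized map from $n$ independent draws of each $p_j$ to a list of points. For a set $\mathcal P$ of tuples $p$, define
$$\Delta_n(r)=\inf_{\text{samplers}}\ \sup_{p\in\mathcal P}\ \mathrm{TV}\big(\text{law of the output},\ \pi_p^{\otimes\lfloor rn\rfloor}\big).$$
The law of the output includes the randomness of the input. The **yield** is $y(\mathcal P)=\sup\{r\ge0:\Delta_n(r)\to0\}$.

We write $\mathrm{PP}(\lambda)$ for the Poisson process with finite intensity $\lambda$. For $\Pi\sim\mathrm{PP}(\lambda)$ and bounded complex $f$,
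$$\mathbb E\prod_{X\in\Pi}(1+f(X))=\exp\int f\,d\lambda,\qquad \mathrm{TV}(\mathrm{PP}(\lambda),\mathrm{PP}(\lambda'))\le\|\sqrt\lambda-\sqrt{\lambda'}\|_2.\tag{2}$$

A **signed kernel** assigns to each input a signed measure of total mass one. To **rectify** it is to replace each measure by its normalized positive part. This gives a Markov kernel. It moves the output law, in total variation, by at most the expected mass of the negative part.

The letters $c,C$ denote positive constants that do not depend on $n$.

## 2 Related Work

Neiswanger, Wang and Xing [15] sample from a product of kernel density estimates and prove an integrated squared error of order $n^{-2s/(2s+d)}$. By tensorization, an error of this size certifies $o(n^{2s/(2s+d)})$ draws. The rejection sampler of Wang and Dunson [22] has error $O(h^2)$ per draw at bandwidth $h$, and its acceptance rate vanishes with $h$. Neither guarantee gives a positive yield. Exact fusion algorithms [5, 6] evaluate derivatives of the log-densities, which our samplers cannot do.

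For discrete distributions, exact temperature sampling is possible through repeated outcomes and Bernoulli factories [11, 20, 23]. Continuous samples have no repeated outcomes. Sample amplification [1] uses our error criterion for the identity rule, whose yield is one, and studies the sublinear number of extra draws.

The quantity $\Delta_n$ is a Le Cam deficiency, and the Fisher information obstruction is classical [21]. For $d=1$ and $s>1/2$, density estimation is asymptotically equivalent to Gaussian white noise [3, 16, 18], which offers another route to Theorem 1(a) in that dimension. Ray and Schmidt-Hieber [18] note that the expected threshold $d/2$ in higher dimensions needs different techniques. We reach this threshold in every dimension by giving up an arbitrarily small fraction of the sample. That determines the yield, although it does not prove equivalence.

Our proofs use several existing techniques. Expanding around a pilot estimate and estimating the terms on held-out data is standard for integral functionals of one density [2, 13] and of two [12]. As in Krishnamurthy et al. [12], the first- and second-order remainders become negligible at $s>d/2$ and $s>d/4$. We apply these expansions pointwise. Lou, Bresler and Pananjady [14] build reductions between statistical models from nearly positive signed kernels. We use the second-moment bound for mixtures [2, 10] to analyze a sampler. Comparing Bayes risks for guessing many signs, as in our lower bound, goes back to Brown and Zhang [4]; see also [18].

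## 3 The Samplers

Both samplers begin in the same way. Fix $r'>r$ and $\eta>0$ with $(1-3\eta)r'>r$, and put $\nu=(1-3\eta)n$. Use $\lfloor\eta n\rfloor$ draws from each source to compute a kernel density estimate $\hat p_j$. From the remaining draws, form independent processes $\Pi_j\sim\mathrm{PP}(\nu p_j)$ and *reserve* processes $\mathrm{PP}(\eta np_j)$. The draws suffice except with exponentially small probability.

Let $\kappa=r'/\int\Phi(\hat p)$. The goal is to simulate
$$\mathrm{PP}(\nu\kappa\Phi(p)).\tag{3}$$
This process has about $r'\nu>rn$ points. Given their number, they are independent draws from $\pi_p$, and we return $\lfloor rn\rfloor$ of them in random order. If any step is undefined, the sampler returns an arbitrary output.

For a small $\gamma>0$, divide $\mathbb T$ into $M$ cubic cells of side $\delta=1/\lceil n^{(1-\gamma)/d}\rceil$, and put $N=\nu\delta^d\asymp n^\gamma$. On a cell $Q$, let $B(x)\in\mathbb R^D$ list a basis of the polynomials of degree less than $s$, orthonormal for the uniform distribution on $Q$. Let $\mathsf P$ be the cellwise projection onto these polynomials. The samplers treat the cells separately.

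**The Gaussian sampler.** Let $\varphi$ be the standard normal density on $\mathbb R^D$. For a point configuration $\Pi$ and an $\mathbb R^D$-valued function $\psi$, define
$$\Lambda^\psi_\Pi(y)=\Big[\prod_{X\in\Pi}\big(1-\psi(X)\cdot\nabla_y\big)\Big]\varphi(y).\tag{4}$$
This is a signed kernel from configurations to vectors. Given a reference intensity $\hat\lambda$, it has a reversal from vectors to configurations:
$$\Lambda^*(y,d\Pi)=\frac{\Lambda_\Pi^\psi\big(y+\int\psi\,d\hat\lambda\big)}{\varphi(y)}\ \mathrm{PP}(\hat\lambda)(d\Pi).\tag{5}$$
Let $\sigma^2$ be the value of $\kappa/(q\Phi(\hat p))$ at the center of $Q$, for a constant $q<1$ close to one. Put $\hat F=\mathsf P\Phi(\hat p)$. There are two steps.

1. Mark the points of $\Pi_1,\dots,\Pi_J$ in $Q$ by their source. Apply the rectification of (4) with $\psi(x,j)=\sigma N^{-1/2}\Phi_j(\hat p(x))B(x)$. Subtract $\nu\sum_j\int_Q\psi(x,j)\hat p_j(x)\,dx$ from the result.
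2. To this vector apply the rectification of (5), with $\hat\lambda=\nu\kappa\hat F$ and $\psi=B/(\sigma\sqrt N\hat F)$.

**The thinning sampler.** Replace $\hat p$ by $\mathsf P\hat p$. Let $u=\mathsf Pp-\hat p$ and $H=\nabla^2\Phi(\hat p)$. Split the reserve at random into $2R+1$ independent parts of intensity $\nu'p_j$, where $\nu'=\eta n/(2R+1)$. Each part gives an unbiased estimate of $u$:
$$\hat u_j(x)=\frac1{\nu'\delta^d}\sum_{X\in Q}B(X)\cdot B(x)-\hat p_j(x),\qquad x\in Q.\tag{6}$$
Let $\hat u$ be the estimate from the first part. For $0\le j\le J$ define
$$A_j=\Phi_j(\hat p)+\nabla\Phi_j(\hat p)\cdot\hat u+\mathbf 1\{j=1\}\frac{\Gamma}{\hat p_1},\qquad\Gamma=\tfrac12u^THu-u^TH\hat u.\tag{7}$$
Keep each $X\in\Pi_j$ with probability $\kappa A_j(X)$, and add an independent $\mathrm{PP}(\nu\kappa A_0)$.

The probabilities for $\Pi_1$ involve the unknown $u$. We simulate those coins jointly in each cell from the other $2R$ estimates, using Lemma 3 below.

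## 4 Theoretical Results

Let $C^s$ be the space of periodic functions whose derivatives of order $k=\lceil s\rceil-1$ are Hölder with exponent $s-k$, with its usual norm.

**Assumption 1 (Smoothness).** $\|p_j\|_{C^s}\le L$ for all $p\in\mathcal P$ and all $j$.

**Assumption 2 (Boundedness).** All $p\in\mathcal P$ take values in one compact subset of $O$.

**Definition.** The rule $\Phi$ is **mixture-like** if $\Phi_1,\dots,\Phi_J$ are positive and $\Phi_0$ is either positive or identically zero.

The yield is described by two quantities:
$$\rho_{\rm info}(p)=\frac{Z_p}{\big\|\sum_{j\ge1}\Phi_j(p)^2p_j/\Phi(p)\big\|_\infty},\qquad\rho_{\rm thin}(p)=\frac{Z_p}{\max_{j\ge1}\|\Phi_j(p)\|_\infty}.$$
For mixture-like rules, (1) gives $\rho_{\rm thin}\le\rho_{\rm info}$.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) If $s>d/2$, then $y(\mathcal P)\ge\inf_{p\in\mathcal P}\rho_{\rm info}(p)$.*

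*(b) If $s>d/4$ and $\Phi$ is mixture-like, then $y(\mathcal P)\ge\inf_{p\in\mathcal P}\rho_{\rm thin}(p)$.*

Neither the constants nor the smoothness conditions can be improved, even near a single known tuple.

**Theorem 2.** *Suppose $\mathcal P$ contains all tuples of densities in some $C^s$-ball around $p$. Let $r>0$ and $\liminf_n\Delta_n(r)=0$. Then:*

*(a) $r\le\rho_{\rm info}(p)$.*

*(b) If $s\le d/2$, then $r\le\rho_{\rm thin}(p)$, and $\Phi_j(p)\ge0$ everywhere for $0\le j\le J$.*

*(c) If $s\le d/4$, then $\nabla^2\Phi(p)=0$ everywhere.*

Thus a positive yield requires the tangent planes of $\Phi$ to be mixtures when $s\le d/2$. When $s\le d/4$, it requires $\Phi$ itself to be locally a mixture.

### 4.1 Some examples

For logarithmic pools the two theorems leave no gap.

**Corollary 3.** *Let $\Phi(v)=\prod_jv_j^{\alpha_j}$ with all $\alpha_j\ne0$, excluding the identity rule. Let $\mathcal P$ satisfy Assumptions 1 and 2 and be a nonempty $C^s$-open set of tuples of densities. Then $y(\mathcal P)=\inf_{p\in\mathcal P}\rho(p)$, where*
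$$\rho(p)=\begin{cases}1\big/\big\|\sum_j\alpha_j^2\,\pi_p/p_j\big\|_\infty,&s>d/2,\\[2pt]1\big/\max_j\|\alpha_j\pi_p/p_j\|_\infty,&d/4<s\le d/2,\ \ \min_j\alpha_j>0,\ \ \sum_j\alpha_j\le1,\\[2pt]0,&\text{otherwise.}\end{cases}$$

*Proof.* Here $\Phi_j=\alpha_j\Phi/v_j$ and $\Phi_0=(1-\sum_j\alpha_j)\Phi$, and the Hessian never vanishes. Apply Theorems 1 and 2. ∎

As $\mathcal P$ shrinks to the uniform densities, the yields tend to the following values.

| Target | $s>d/2$ | $d/4<s\le d/2$ | $s\le d/4$ |
|---|---|---|---|
| Tempering $p^{1/T}$, $T>1$ | $T^2$ | $T$ | $0$ |
| Sharpening $p^\alpha$, $\alpha>1$ | $\alpha^{-2}$ | $0$ | $0$ |
| Product of $J\ge2$ densities | $1/J$ | $0$ | $0$ |
| Geometric mean of $J\ge2$ densities | $J$ | $J$ | $0$ |
| Guidance $p_1^{1+w}p_2^{-w}$, $w>0$ | $1/((1+w)^2+w^2)$ | $0$ | $0$ |

The theorems also cover other rules. Removing a contaminating component means sampling from $\pi=(p_1-ap_2)/(1-a)$, with $0<a<1$. The local yield is $(1-a)^2\min_x\pi/(p_1+a^2p_2)$ for $s>d/2$, and zero otherwise. For a known reweighting $\Phi(x,v)=w(x)v$, we get $\rho_{\rm info}=Z_p/\max w$. Ordinary rejection sampling attains this value, so no amount of smoothness improves its yield.

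## 5 Proof Sketches

### 5.1 Upper Bound

There are nearly $n$ cells, with only about $n^\gamma$ points in each. We therefore need errors per cell that are smaller than any power of $N$, far below the accuracy of the normal approximation. Kernels (4) and (5) provide this: they are exact before rectification, and their negative parts are very small.

Call $(\psi,\lambda)$ **$(\tau,c)$-admissible** if $|\psi|\le\tau$ and $\int\psi\psi^Td\lambda\preceq(1-c)I$.

**Lemma 1.** *Let $\psi$ be bounded and $\Pi\sim\mathrm{PP}(\lambda)$. Then $\int\Lambda_\Pi^\psi=1$ and $\mathbb E\Lambda_\Pi^\psi(y)=\varphi(y-\int\psi\,d\lambda)$. If $(\psi,\lambda)$ is $(\tau,c)$-admissible, then for every integer $R\ge1$,*
$$\mathbb E\int(\Lambda_\Pi^\psi)^-\le C(R,D,c)\,\tau^R.$$

**Lemma 2.** *Let $\psi$ be bounded, and let $h\in\mathbb R^D$ satisfy $1+h\cdot\psi>0$. Put $\lambda_h=(1+h\cdot\psi)\hat\lambda$ and $\psi_h=\psi/(1+h\cdot\psi)$. If $(\psi_h,\lambda_h)$ is $(\tau,c)$-admissible, the rectification of (5) maps $\mathcal N(h,I)$ to within $C(R,D,c)\tau^R$ of $\mathrm{PP}(\lambda_h)$.*

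The Gaussian sampler needs admissibility in both steps. A suitable $\sigma$ exists when $r'<\rho_{\rm info}$, and the output intensity is then the projected first-order expansion of $\nu\kappa\Phi(p)$.

The thinning sampler reproduces the second-order expansion. Its unknown coin probabilities depend only weakly on $u$, and such coins can be simulated from a small reserve.

**Lemma 3.** *Let $R\ge2$, $k\le K$, and $a_1,\dots,a_k\in[c,1-c]$. Let $q_1,\dots,q_k$ be polynomials of degree at most two in a fixed number of variables, with coefficients bounded by $\tau/\sqrt K$. All of these are known. Let $h$ be unknown with $|h|\le1$. Suppose we observe $2R$ independent unbiased estimates of $h$ with $R$th moments at most $C$. For small $\tau$, one can generate bits whose law is within $O(\tau^R)$ of $\bigotimes_i\mathrm{Bernoulli}(a_i+q_i(h))$.*

### 5.2 Lower Bound

Part (a) follows from data processing. For the other parts we perturb $p$ on cells that contain a bounded number of points on average. The whole distribution of the score in a cell then constrains the yield.

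Fix $x\in\mathbb T$, $v=p(x)$, $a\in\mathbb R^J$ and $\mu>0$. Let $\chi:[0,1]^d\to[0,1]$ be smooth, supported in the interior, and equal to one on a smaller cube. Consider two Poisson families on $[0,1]^d$, indexed by $\tau$ near zero:

- **Input:** $J$ independent processes with intensities $\mu(v_j+\tau a_j\chi)$.
- **Output:** one process with intensity $\mu(r/Z_p)\,\Phi(x,v+\tau a\chi)$.

In each family let $\mathcal L(\tau)$ be the likelihood ratio against $\tau=0$. Let $S^{(\ell)}=\mathcal L^{(\ell)}(0)$, viewed as a random variable under $\tau=0$.

**Lemma 4.** *Under the hypotheses of Theorem 2, if $\ell\in\{1,2\}$ and $s\le d/(2\ell)$, then*
$$\mathbb E|S^{(\ell)}_{\rm in}-\omega|\ \ge\ \mathbb E|S^{(\ell)}_{\rm out}-\omega|\qquad\text{for all }\omega\in\mathbb R.$$

For $\ell=1$, comparing the tails gives part (b). For $\ell=2$, letting $\mu\to0$ gives part (c).

## 6 Discussion

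We have determined the yield of every logarithmic pool at every smoothness, and of every smooth pooling rule when $s>d/2$. The results are asymptotic, with $d$ and $J$ fixed. We close with three questions.

1. Can the same yields be attained by practical algorithms? We make no claim about the cost of sampling from the rectified kernels.
2. For $d/4<s\le d/2$, is $\rho_{\rm thin}$ attainable whenever $\Phi_0,\dots,\Phi_J\ge0$? Our sampler does not cover coefficients that vanish only at some points.
3. What is the yield when the densities may approach zero?

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.*, 2024.

[2] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[3] L. Brown, A. Carter, M. Low, C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 2004.

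[4] L. Brown, C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 1998.

[5] R. Chan, M. Pollock, A. Johansen, G. Roberts. Divide-and-conquer fusion. arXiv:2110.07265.

[6] H. Dai, M. Pollock, G. Roberts. Bayesian fusion: scalable unification of distributed statistical analyses. arXiv:2102.02123.

[7] E. Giné, R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge, 2016.

[8] G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

[9] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[10] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[12] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. Nonparametric estimation of Rényi divergence and friends. *ICML*, 2014.

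[13] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 1996.

[14] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[15] W. Neiswanger, C. Wang, E. Xing. Asymptotically exact, embarrassingly parallel MCMC. arXiv:1311.4780.

[16] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[18] K. Ray, J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.

[19] M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[20] C. Shao et al. Continuous autoregressive language models. arXiv:2510.27688.

[21] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge, 1991.

[22] X. Wang, D. Dunson. Parallelizing MCMC via Weierstrass sampler. arXiv:1312.4605.

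[23] Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.

## A Detailed Proofs of the Upper Bound

We use two standard facts [7]. First, for any $\beta<s/(2s+d)$, a suitable kernel estimate satisfies
$$\|\hat p-p\|_\infty\le\epsilon_n:=n^{-\beta}$$
with probability tending to one, uniformly over $\mathcal P$. We condition on such a pilot, so that $\kappa=r'/Z_p+o(1)$. Second,
$$|B|\le C,\qquad\|\mathsf Pf\|_\infty\le C\|f\|_\infty,\qquad\|f-\mathsf Pf\|_\infty\le C\|f\|_{C^s}\delta^s.$$
All estimates below are uniform over $\mathcal P$ and over the cells.

### A.1 Proof of Lemma 1

For $z\in\mathbb C^D$ write $\tilde f(z)=\int e^{z\cdot y}f(y)\,dy$, where the dot product is bilinear. Abbreviate $\Lambda=\Lambda_\Pi^\psi$. Integration by parts gives
$$\tilde\Lambda(z)=e^{z\cdot z/2}\prod_{X\in\Pi}(1+z\cdot\psi(X)).$$
Taking $z=0$ shows that $\int\Lambda=1$. By (2), $\mathbb E\tilde\Lambda(z)=\exp(z\cdot z/2+z\cdot b)$, where $b=\int\psi\,d\lambda$. Also $\mathbb E|\tilde\Lambda(it)|\le\exp(|t|\int|\psi|d\lambda-|t|^2/2)$. Hence Fourier inversion commutes with the expectation, which proves the formula for $\mathbb E\Lambda$.

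Now assume admissibility. Cauchy–Schwarz with the weight $e^{\|y\|_1}$, followed by Plancherel's identity, gives
$$\|f\|_1^2\le C\sum_{a\in\{\pm1\}^D}\int|\tilde f(a+it)|^2dt.\tag{8}$$
From now on $z=a+it$ with $a\in\{\pm1\}^D$. For $f=\Lambda(\cdot+b)$, (2) gives
$$\mathbb E|\tilde f(z)|^2=\exp\Big(|a|^2-|t|^2+\int|z\cdot\psi|^2d\lambda\Big)\le e^{2D-c|t|^2}.$$
Thus $\mathbb E\|\Lambda\|_1^2\le C$, and it suffices to treat small $\tau$.

Let $V=\sum_{X\in\Pi}\psi(X)\psi(X)^T$. Each entry is a Poisson sum with jumps and variance at most $\tau^2$. By Bernstein's inequality, $V\preceq(1-c/2)I$ outside an event of probability $Ce^{-c'/\tau^2}$. By Cauchy–Schwarz, that event contributes $O(\tau^R)$ to $\mathbb E\int\Lambda^-$.

Fix a configuration with $V\preceq(1-c/2)I$ and put $W=I-V$. The translate $f=\Lambda(\cdot+\sum_X\psi(X))$ has transform
$$\tilde f(z)=e^{z\cdot z/2}\prod_X(1+z\cdot\psi(X))e^{-z\cdot\psi(X)}.$$
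Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, we have $|\tilde f(z)|\le Ce^{-c|t|^2/4}$. The same bound holds for $|e^{z^TWz/2}|$.

For $|z|\le\tau^{-1/6}$, expanding the logarithm gives
$$\tilde f(z)=e^{z^TWz/2}e^{\Omega(z)},\qquad\Omega(z)=\sum_{k\ge3}\frac{(-1)^{k-1}}k\sum_X(z\cdot\psi(X))^k .$$
The inner sum is at most $\tau^{k-2}|z|^k$ in modulus, so $|\Omega|\le\tau^{1/2}$. Truncate both the series for $\Omega$ and the exponential series at order $m=2R+3$. This produces a real polynomial $1+P$, where $P$ has degree at most $m^2$ and coefficients $O(\tau)$. In this region $|e^\Omega-1-P|\le C\tau^R$.

For $|z|>\tau^{-1/6}$ use the two Gaussian bounds above. Then (8) yields
$$\|f-(1+P(-\nabla))\varphi_W\|_1\le C\tau^R,$$
where $\varphi_W$ is the $\mathcal N(0,W)$ density. Finally,
$$|P(-\nabla)\varphi_W(y)|\le C\tau(1+|y|)^{m^2}\varphi_W(y).$$
So $(1+P(-\nabla))\varphi_W$ is nonnegative on a ball of radius $c'\tau^{-1/m^2}$. Its absolute mass outside that ball is $O(\tau^R)$. ∎

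### A.2 Proof of Lemma 2

Let $b=\int\psi\,d\hat\lambda$. The formula for $\mathbb E\Lambda$ in Lemma 1 shows that (5) has total mass one for each $y$. We have the identities
$$e^{h\cdot y}(1-\psi\cdot\nabla)f=(1+h\cdot\psi-\psi\cdot\nabla)(e^{h\cdot y}f),\qquad e^{h\cdot y-|h|^2/2}\varphi(y+b)=e^{-h\cdot b}\varphi(y+b-h).$$
Together they give
$$\frac{\varphi(y-h)}{\varphi(y)}\Lambda_\Pi^\psi(y+b)=\Big[e^{-h\cdot b}\prod_{X\in\Pi}(1+h\cdot\psi(X))\Big]\Lambda_\Pi^{\psi_h}(y+b-h).$$
The bracket is the likelihood ratio of $\mathrm{PP}(\lambda_h)$ to $\mathrm{PP}(\hat\lambda)$. Therefore
$$\varphi(y-h)\,\Lambda^*(y,d\Pi)=\Lambda_\Pi^{\psi_h}(y+b-h)\ \mathrm{PP}(\lambda_h)(d\Pi).$$
Integrating over $y$ shows that $\Lambda^*$ maps $\mathcal N(h,I)$ exactly to $\mathrm{PP}(\lambda_h)$. Integrating the negative parts and applying Lemma 1 bounds the rectification error by $C\tau^R$. ∎

### A.3 Proof of Theorem 1(a)

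Let $r<r'<\inf\rho_{\rm info}$, and choose $q\in(0,1)$ with $q^2>r'/\inf\rho_{\rm info}$. Since $s>d/2$, we may take $\beta>1/4$ and $\gamma>0$ with $2s(1-\gamma)>d$. For large $n$,
$$\kappa\sum_{j\ge1}\Phi_j(p)^2p_j\le q^2\Phi(p)\quad\text{everywhere}.$$
On each cell, $\sigma^2=\kappa/(q\Phi(p))+o(1)$.

Write $\langle\cdot\rangle$ for the average over $Q$. In step 1, $|\psi|\le CN^{-1/2}$ and
$$\int\psi\psi^Td\lambda=\sigma^2\Big\langle BB^T\sum_{j\ge1}\Phi_j(\hat p)^2p_j\Big\rangle\preceq(q+o(1))I.$$
By Lemma 1, the law of the result is within $CN^{-R/2}$ of $\mathcal N(h,I)$, where
$$h=\sigma\sqrt N\,\big\langle B\ \nabla\Phi(\hat p)\cdot(p-\hat p)\big\rangle.$$

In step 2, this $h$ gives $\lambda_h=\nu\kappa F$ and $\psi_h=B/(\sigma\sqrt NF)$, where
$$F=\mathsf P\big[\Phi(\hat p)+\nabla\Phi(\hat p)\cdot(p-\hat p)\big]=\Phi(p)+O(\epsilon_n^2+\delta^s).$$
Here we used Taylor's theorem and the bound $\|\Phi(p)\|_{C^s}\le C$. Both $F$ and $\hat F$ are bounded away from zero, so $|\psi_h|\le CN^{-1/2}$. Moreover,
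$$\int\psi_h\psi_h^Td\lambda_h=\kappa\sigma^{-2}\langle BB^T/F\rangle\preceq(q+o(1))I.$$
Lemma 2 therefore applies.

The cells are independent, so the complete output is within $CMN^{-R/2}$ of $\mathrm{PP}(\nu\kappa F)$. This error vanishes for $R>2/\gamma$. By (2), the remaining distance to (3) is at most $C\sqrt n(\epsilon_n^2+\delta^s)\to0$. ∎

### A.4 Proof of Lemma 3

Take independent bits $Y_i\sim\mathrm{Bernoulli}(a_i)$ as the reference law, and let $\zeta_i=(Y_i-a_i)/(a_i(1-a_i))$. The desired law has density
$$\prod_i(1+q_i(h)\zeta_i)=\sum_{S\subset[k]}q_S(h)\zeta_S,$$
where $q_S$ and $\zeta_S$ are products over $S$. The $\zeta_S$ are orthogonal. The terms with $|S|=l$ have total squared $L^2$ norm at most $\binom kl(C\tau^2/K)^l\le(C\tau^2)^l$. Dropping the terms with $|S|>R$ thus costs $O(\tau^R)$ in $L^1$.

For $|S|\le R$, the polynomial $q_S$ has degree at most $2R$. In each monomial, replace the successive factors by the corresponding coordinates of the independent estimates $\hat h^1,\hat h^2,\dots$. This gives an unbiased estimate $\hat q_S$ with
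$$|\hat q_S|\le(C\tau/\sqrt K)^{|S|}\,\Xi,\qquad\Xi=\prod_{i=1}^{2R}(1+|\hat h^i|).$$
The density $\hat G=1+\sum_{1\le|S|\le R}\hat q_S\zeta_S$ defines a signed kernel whose mean is the truncated density. Given the estimates, $\|\hat G-1\|_2\le C\tau\Xi$.

Hypercontractivity [17, Chapter 10] states that a polynomial $f$ of degree at most $R$ in independent bits with means in $[c,1-c]$ satisfies $\|f\|_R\le C(R,c)\|f\|_2$. Since $\hat G^-\le|\hat G-1|^R$, the expected negative mass is at most $C\tau^R\,\mathbb E\Xi^R=O(\tau^R)$. Rectifying the kernel completes the proof. ∎

### A.5 Proof of Theorem 1(b)

Let $r<r'<\inf\rho_{\rm thin}$. Since $s>d/4$, we may choose
$$\tfrac16<\beta<\tfrac14,\qquad0<\gamma<\tfrac13,\qquad4s(1-\gamma)>(1+\gamma)d,\qquad R>4/\gamma.$$
Then $\delta^s\le\epsilon_n$, so projecting the pilot preserves its accuracy up to a constant. Write $p-\hat p=u+w$, with $w=p-\mathsf Pp$. We have $|u|\le C\epsilon_n$ and $|w|\le C\delta^s$.

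**Simulating the coins.** On a cell write $u_j=N^{-1/2}h_j\cdot B$. The stacked vector $h$ satisfies $|h|\le C\sqrt N\epsilon_n\to0$. By Bernstein's inequality, the unbiased estimates of $h$ given by (6) satisfy
$$\mathbb P(|\hat h-h|>z)\le C\exp(-c\min\{z^2,z\sqrt N\}).$$
Their moments are therefore bounded. Also, the event $\mathcal G=\{\|\hat u-u\|_\infty\le N^{-1/4}\}$ has probability at least $1-CMe^{-c\sqrt N}$.

Condition on $\mathcal G$. The cells remain independent, and Cauchy–Schwarz gives $\bar u:=\mathbb E[\hat u\mid\mathcal G]=u+O(e^{-c\sqrt N})$. On $\mathcal G$ we have $A_j=\Phi_j(p)+o(1)$. Because $\Phi$ is mixture-like and $r'<\inf\rho_{\rm thin}$, the probabilities $\kappa A_j$, $j\ge1$, lie in some interval $[c,1-c]$, with or without the term $\Gamma$. Also $A_0\ge0$.

With probability tending to one, every cell holds at most $K=CN$ points of $\Pi_1$. Given $\hat u$ and these points, $\kappa\Gamma(X)/\hat p_1(X)$ is a known quadratic polynomial in $h$ with coefficients $O(N^{-3/4})$. Lemma 3 applies with $\tau=CN^{-1/4}$. The total error is $O(MN^{-R/4})\to0$, so we may treat the coins as exact.

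**The output intensity.** Given $\hat u$, the output is now Poisson with intensity $\nu\kappa F_{\hat u}$, where $F_{\hat u}=\sum_{j=0}^JA_jp_j$ and $p_0=1$. Put $z=(p_1-\hat p_1)/\hat p_1=O(\epsilon_n)$. By (1) and (7),
$$F_{\hat u}=\Phi(\hat p)+\nabla\Phi(\hat p)\cdot(u+w)+\tfrac12u^THu+w^TH\hat u+z\Gamma.$$
This is affine in $\hat u$, with slope $H(w-zu)=O(\delta^s+\epsilon_n^2)$.

At $\hat u=u$, it differs from the second-order Taylor expansion of $\Phi(p)$ about $\hat p$ by $-\frac12w^THw+O(\epsilon_n^3)$. Hence
$$F_{\bar u}=\Phi(p)+O(\delta^{2s}+\epsilon_n^3)=\Phi(p)+o(n^{-1/2}).$$
Put $\lambda=\nu\kappa F_{\bar u}$. By (2), $\mathrm{PP}(\lambda)$ is within $o(1)$ of (3).

**Averaging over $\hat u$.** The output is a mixture of $\mathrm{PP}(\lambda+\xi)$, where $\xi=\nu\kappa(F_{\hat u}-F_{\bar u})$ is centered and independent across cells. Let $\xi'$ be an independent copy and put $U_Q=\int_Q\xi\xi'/\lambda$. By (2), the chi-square divergence of the mixture from $\mathrm{PP}(\lambda)$ equals $\prod_Q\mathbb Ee^{U_Q}-1$.

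We have $\mathbb EU_Q=0$ and $|U_Q|\le CN(\delta^{2s}+\epsilon_n^4)\to0$. Since $MN\le n$, the divergence is at most
$$\exp\big(CnN(\delta^{4s}+\epsilon_n^8)\big)-1.$$
This tends to zero by the choice of $\beta$ and $\gamma$. ∎

## B Detailed Proofs of the Lower Bound

We work along a subsequence on which $\Delta_n(r)\to0$.

### B.1 Proof of Theorem 2(a)

Fix $x$, let $a_j$ be the value of $\Phi_j(p)p_j$ at $x$, and put $g=a\cdot\nabla\Phi(p)$. Choose a smooth $w$, supported near $x$, with $\int w=\int gw=0$ and $\int w^2=1$. For large $n$, the tuple $p'=p+n^{-1/2}aw$ lies in $\mathcal P$, and
$$\pi_{p'}=\pi_p+n^{-1/2}gw/Z_p+O(1/n).$$
The Hellinger affinity between the two input laws, and that between the two ideal output laws, converge respectively to
$$\exp\Big(-\frac18\sum_ja_j^2\int\frac{w^2}{p_j}\Big)\qquad\text{and}\qquad\exp\Big(-\frac r8\int\frac{g^2w^2}{Z_p\Phi(p)}\Big).$$
Affinity cannot decrease under a Markov kernel, and it is uniformly continuous in total variation. So the second limit is at least the first.

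Now shrink the support of $w$ to $x$. With $G=\sum_{j\ge1}\Phi_j(p)^2p_j$, we obtain $rG^2/(Z_p\Phi(p))\le G$ at $x$. As $x$ was arbitrary, $r\le\rho_{\rm info}(p)$. ∎

### B.2 Proof of Lemma 4

**The prior.** Let $U$ be a small cube around $x$. From a grid, take the $M\sim n|U|/\mu$ cubes $Q\subset U$ of volume $\mu/n$. Let $\chi_Q$ be $\chi$ rescaled to $Q$. For a small $\epsilon>0$, put
$$t=\epsilon n^{-1/(2\ell)},\qquad f_\theta=p+ta\sum_Q\theta_Q\chi_Q .$$
The $\theta_Q$ are independent, and each determines a sign $g_Q$ of mean zero:

- For $\ell=1$, $\theta_Q$ is uniform on $\{\pm1\}$ and $g_Q=\theta_Q$.
- For $\ell=2$, $\theta_Q$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $g_Q=2\theta_Q^2-1$.

Since $s\le d/(2\ell)$, we have $\|f_\theta-p\|_{C^s}\le Ctn^{s/d}\le C\epsilon$. For small $\epsilon$, the normalized tuples $p_\theta=(f_{\theta,j}/\int f_{\theta,j})_j$ therefore lie in $\mathcal P$.

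**Two Poisson experiments.** Fix $\eta\in(0,1)$. In $\mathcal E$ we observe independent processes $\mathrm{PP}((1+\eta)nf_{\theta,j})$. In $\mathcal F$ we observe $\mathrm{PP}((1-\eta)rn\Phi(f_\theta)/Z_p)$. We claim that $\mathcal E$ can simulate $\mathcal F$ with vanishing error, on average over the prior.

With probability tending to one, $\mathcal E$ supplies $n$ draws from each $p_{\theta,j}$. Apply the assumed sampler. Keep an independent Poisson number of its outputs, with mean $(1-\eta)rn\,\mathbb Ez_\theta/Z_p$, where $z_\theta=\int\Phi(f_\theta)=Z_p+O(t)$. Up to $o(1)$ in total variation, the result is Poisson with intensity $(1-\eta)rn(\mathbb Ez_\theta/Z_p)\pi_{p_\theta}$.

Both $z_\theta$ and $\int f_{\theta,j}$ are sums of $O(n)$ independent terms with standard deviations $O(t/n)$. They are thus within $o_P(n^{-1/2})$ of their means, and $\mathbb E\int f_{\theta,j}=1$. The simulated intensity consequently equals that of $\mathcal F$ up to a uniform factor $1+o_P(n^{-1/2})$. The claim follows from (2).

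**A decision problem.** Put $k_1=1$, $k_2=1/4$ and $\omega_n=k_\ell t^\ell\omega$. After seeing the data, a player chooses signs $\sigma_Q$ and wins if
$$W=M^{-1/2}\sum_Q\sigma_Q(g_Q-\omega_n)>0.$$
In either experiment the posterior is a product over cells. The posterior means $m_Q$ of the $g_Q$ are independent random variables.

Let $\mathcal L_Q(\tau)$ be the likelihood ratio in $Q$ when $t\theta_Q$ is replaced by $\tau$, and let $\mathbb E_0$ denote expectation at $\tau=0$. Bayes' formula gives
$$\mathbb E|m_Q-\omega_n|=\mathbb E_0\big|\mathbb E_\theta[(g_Q-\omega_n)\mathcal L_Q(t\theta_Q)]\big|.$$
If $Q$ holds $k$ points, the first three derivatives of $\mathcal L_Q$ near zero are at most $C^{k+1}$. Here $k$ is Poisson with bounded mean, so Taylor's theorem holds in $L^1$. Our priors satisfy $\mathbb E[g_Q\theta_Q^i]=0$ for $i<\ell$, and $\mathbb E[g_Q\theta_Q^\ell]/\ell!=k_\ell$. Therefore
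$$\mathbb E|m_Q-\omega_n|=k_\ell t^\ell\big(\mathbb E_0|\mathcal L_Q^{(\ell)}(0)-\omega|+O(t)\big).\tag{9}$$

Rescale $Q$, with center $x_Q$, to the unit cube. Its intensities and their $\tau$-derivatives differ uniformly by $o(1)$ from those of Section 5.2 at the point $x_Q$, multiplied by $1+\eta$ in $\mathcal E$ and by $1-\eta$ in $\mathcal F$. Let $G(x,\eta)$ be the value of $\mathbb E|S^{(\ell)}-\omega|$ in that limiting family. By dominated convergence in the number of points, $G$ is continuous, and the last expectation in (9) equals $G(x_Q,\eta)+o(1)$.

By (9), $\mathbb Em_Q^2\le\mathbb E|m_Q|\to0$ uniformly. Chebyshev's inequality now gives, in probability,
$$M^{-1/2}\sum_Q|m_Q-\omega_n|\ \longrightarrow\ k_\ell\epsilon^\ell\sqrt{|U|/\mu}\cdot\frac1{|U|}\int_UG(x',\eta)\,dx'.\tag{10}$$

Given the data and the chosen signs, $W$ is a sum of independent terms of size $O(M^{-1/2})$. Its variance is $1-M^{-1}\sum_Qm_Q^2$, which tends to one in probability. Its mean is at most the left side of (10), with equality for $\sigma_Q=\operatorname{sign}(m_Q-\omega_n)$. By the Berry–Esseen theorem, the optimal winning probability converges to the standard normal distribution function evaluated at the right side of (10).

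Because $\mathcal E$ can simulate $\mathcal F$, this limit is at least as large for $\mathcal E$. Hence $\int_UG_{\rm in}\ge\int_UG_{\rm out}$. Dividing by $|U|$, shrinking $U$ to $x$ and letting $\eta\to0$ proves the lemma. ∎

### B.3 Proof of Theorem 2(b)

Apply Lemma 4 with $\ell=1$ and $\mu=1$, and evaluate $\Phi$ and its derivatives at $(x,v)$. Both scores have mean zero. For variables with equal means, the inequalities of Lemma 4 are equivalent to domination in convex order [19, Section 3.A]. In particular, $\mathbb Ee^{S_{\rm in}}\ge\mathbb Ee^{S_{\rm out}}$.

The scores are centered Poisson sums. Their jumps are $a_j\chi/v_j$ for the input and $\chi\,a\cdot\nabla\Phi/\Phi$ for the output. With $\Psi(z)=e^z-1-z$, formula (2) gives
$$\sum_{j\ge1}v_j\int\Psi\Big(\frac{a_j\chi}{v_j}\Big)\ \ge\ \frac{r\Phi}{Z_p}\int\Psi\Big(\frac{a\cdot\nabla\Phi}{\Phi}\chi\Big)\qquad\text{for all }a\in\mathbb R^J.$$

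First take $a_j=-T$, with the other coordinates zero, and let $T\to\infty$. The left side is at most $T\int\chi$. If $\Phi_j<0$, the right side grows exponentially, so $\Phi_j\ge0$. The right side is then $T(r\Phi_j/Z_p)\int\chi+O(1)$, which forces $r\Phi_j\le Z_p$.

Next take $a=Tv$. The left side is $O(e^T)$. If $\Phi_0<0$, then $b=v\cdot\nabla\Phi/\Phi>1$, and the right side is at least $ce^{bT}$ for large $T$. Hence $\Phi_0\ge0$. These conclusions hold at every $x$. ∎

### B.4 Proof of Theorem 2(c)

Apply Lemma 4 with $\ell=2$ and $\omega=0$. View each family as a single marked Poisson process with intensity $\mu\lambda_\tau$. Then
$$\mathcal L(\tau)=\exp\Big(-\mu\int(\lambda_\tau-\lambda_0)\Big)\prod_X\frac{\lambda_\tau(X)}{\lambda_0(X)}.$$
Let $\lambda''$ be the second $\tau$-derivative of $\lambda_\tau$ at zero, and let $\mu\to0$.

With no points, $S^{(2)}=-\mu\int\lambda''+O(\mu^2)$. With one point $X$, $S^{(2)}=\lambda''(X)/\lambda_0(X)+O(\mu)$. Configurations with two or more points contribute $O(\mu^2)$ to $\mathbb E|S^{(2)}|$. Therefore
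$$\mathbb E|S^{(2)}|=\mu\Big(\Big|\int\lambda''\Big|+\int|\lambda''|\Big)+O(\mu^2).$$
For the input, $\lambda''=0$. For the output, $\lambda''=(r/Z_p)\chi^2\,a^T\nabla^2\Phi(x,v)a$. Lemma 4 thus forces $a^T\nabla^2\Phi(x,v)a=0$ for every $a$ and $x$. ∎
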